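# Every isotropic subgaussian measure distorts large separated sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Gamma$ be a $k\times n$ matrix whose rows are drawn independently from an isotropic subgaussian measure. Mendelson, Pajor and Tomczak-Jaegermann proved that $\Gamma/\sqrt k$ is almost isometric on subsets of the sphere of small mean width. We give a converse for separated sets which holds for every such measure, even one designed for the set. If $T\subset S^{n-1}$ is $\delta$-separated, $\delta\le1$, $|T|\ge n^C$ and $k\ge\log|T|$, then with probability at least $1-C|T|^{-c\delta^4}$ the function $\|\Gamma t\|^2/k$ deviates from $1$ on $T$, in both directions, by at least $c\delta^2\sqrt{\log|T|/k}$. The constants depend only on the subgaussian constant. For fixed $\delta$ this matches the upper bound. Examples show that a polynomial threshold is necessary and that the exponent in $\delta^2$ is optimal.

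**Résumé**

**Toute mesure sous-gaussienne isotrope déforme les grands ensembles séparés.** On montre que, sur une partie de la sphère séparée à une échelle fixée et de cardinal au moins $n^C$, l'estimation presque isométrique de Mendelson, Pajor et Tomczak-Jaegermann est optimale pour chaque mesure sous-gaussienne isotrope. Les constantes ne dépendent que de l'échelle et de la constante sous-gaussienne.

---

This Note asks how much can be gained in subgaussian reconstruction by a good choice of the sampling measure. Let $X_1,\dots,X_k$ be independent random vectors in $\mathbb R^n$ with an isotropic subgaussian law $\mu$, and let $\Gamma=\sum_{i\le k}\langle X_i,\cdot\rangle e_i$. The robust reconstruction theorem of Mendelson, Pajor and Tomczak-Jaegermann [11, Theorem 7] bounds the distortion of $\Gamma/\sqrt k$ on a set $T$ in terms of the mean width of $T$. The bound is the same for all measures with a given subgaussian constant. However, $T$ is known in advance and the coordinates of $X_i$ may be dependent, so there is much room for adapting $\mu$ to $T$. Adaptation can help: random $\pm1$ vectors preserve the norms of the $n$ coordinate vectors exactly.

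We show that, on a well separated set, a gain of more than a constant factor is possible only if the set has polynomial size. If $T\subset S^{n-1}$ is $1/2$-separated, $|T|\ge n^C$ and $k\ge\log|T|$, then for every isotropic subgaussian $\mu$, with high probability,
$$\sup_{t\in T}\Big|\frac{\|\Gamma t\|^2}{k}-1\Big|\ \ge\ c\sqrt{\frac{\log|T|}{k}} .$$
Here $c$ and $C$ depend only on the subgaussian constant. The full statement is Theorem 9.

The known lower bounds for dimension reduction choose their own set [10], or a vector depending on the random map [5,7]. In [6], optimality in the subgaussian constant is shown by choosing a particular measure. In our setting both the set and the measure are prescribed. No argument valid for all linear maps can apply, because a large separated set may lie in a subspace of dimension $O(\log|T|)$, which embeds isometrically in $\mathbb R^k$ once $k$ is that large.

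For the Gaussian measure, a lower bound follows from Sudakov-type minoration, because the functions $\langle X,t\rangle^2$ are separated whenever the points $\pm t$ are. This separation property is stability in phase retrieval. It is known under a small-ball assumption [2], and for independent coordinates under further hypotheses [1,2,9]. It fails whenever two nonzero marginals have disjoint supports [3], and the measures of [11] may have such marginals.

Our substitute is Theorem 8: only polynomially many separated marginals of an isotropic subgaussian vector can stay close to a given random set with a bounded number of points. For random signs and the set $\{-1,1\}$, such marginals are described by the Friedgut–Kalai–Naor theorem [4]. We assume no independence. The idea is that, if there were too many such marginals, one could denoise a very noisy copy of $X$ by rounding them. This would reveal more about $X$ than the information in the copy permits.

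We begin with the notation of [11].

**Definition 1.** A random vector $X$ in $\mathbb R^n$, or its law $\mu$, is *isotropic and $\psi_2$ with constant $\alpha$* if $\mathbb E\langle X,u\rangle^2=1$ and $\mathbb E\exp(\langle X,u\rangle^2/\alpha^2)\le2$ for every $u\in S^{n-1}$. We write $\ell_*(T)=\mathbb E\sup_{t\in T}|\langle G,t\rangle|$, where $G$ is a standard Gaussian vector. A set is *$\delta$-separated* if its distinct points are at Euclidean distance at least $\delta$.

Throughout, $n\ge2$, the vector $X$ is isotropic and $\psi_2$ with constant $\alpha$, and the rows of $\Gamma$ are independent copies of $X$. The positive constants $c,C,c_0,\dots$ depend only on $\alpha$, and on the integer $q$ where it appears.

For comparison we recall the upper bound, in the form given in [12]. It sharpens [11, Theorem 7] and a result of Klartag and Mendelson [8].

**Theorem 2** [12]. *Let $T\subset S^{n-1}$, $0<\varepsilon<1$ and $k\ge C\varepsilon^{-2}\ell_*(T)^2$. With probability at least $1-2\exp(-c\varepsilon^2k)$, every $t\in T$ satisfies*
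$$(1-\varepsilon)\|t\|^2\le\|\Gamma t\|^2/k\le(1+\varepsilon)\|t\|^2.\tag{1}$$

Our first tool limits what a noisy observation reveals about $X$. It is a standard use of mutual information, close to that of Russo and Zou [13].

**Lemma 3.** *Let $S$ be a symmetric matrix, $h$ a random element of a finite set $H$, and $G$ a standard Gaussian vector independent of $(X,h)$. Then*
$$\mathbb E\,\|\mathbb E(X\mid SX+G,h)\|^2\le\alpha^2\big(\tfrac12\operatorname{tr}S^2+\log(2|H|)\big).$$

*Proof.* Let $\nu$ be a probability measure with barycenter $b\ne0$. Apply the Donsker–Varadhan inequality $\int f\,d\nu\le \mathrm{KL}(\nu\|\mu)+\log\int e^f d\mu$ to $f=\langle\cdot,b\rangle^2/(\alpha\|b\|)^2$. Together with Jensen's inequality, it gives $\|b\|^2\le\alpha^2(\mathrm{KL}(\nu\|\mu)+\log2)$.

Take for $\nu$ the conditional law of $X$ and average. The average relative entropy is the mutual information
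$$I(X;SX+G,h)\le I(X;SX+G)+\log|H|.$$
Finally, $I(X;SX+G)\le\mathbb E\,\mathrm{KL}\big(N(SX,I)\|N(0,I)\big)=\frac12\operatorname{tr}S^2$ by isotropy. ∎

We first study marginals along many almost orthogonal directions.

**Definition 4.** Let $0<\gamma<1$. Vectors $s_1,\dots,s_N\in\mathbb R^n$ form a *$\gamma$-system* if $N\ge n/\gamma^2$, $\frac14\le\|s_j\|\le1$ for all $j$, and $|\langle s_j,s_l\rangle|\le\gamma$ for $j\ne l$.

Given a $\gamma$-system and $0<\kappa\le1/8$, we split off from each $s_j$ a piece of norm about $\kappa$. Put
$$A=\frac1N\sum_{j=1}^N s_j\otimes s_j+\frac\gamma nI,\qquad Q_r=r(A+rI)^{-1}\quad(r\in2^{\mathbb Z}).$$
The Gram matrix of the system has norm at most $1+N\gamma$. Hence $(\gamma/n)I\le A\le3\gamma I$, and $\operatorname{tr}A\le2$. It follows that $\|Q_r\|\le rn/\gamma$ and that $Q_r\ge\frac12I$ for $r\ge3\gamma$. Moreover, $\|Q_{2r}s\|\le2\|Q_rs\|$ for every $s$.

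Let $r_j$ be the least $r\in2^{\mathbb Z}$ with $\|Q_rs_j\|\ge\kappa$, and set $a_j=Q_{r_j}s_j$. Since $0\le Q_r\le I$, we have
$$\kappa\le\|a_j\|\le2\kappa,\qquad\langle s_j,a_j\rangle\ge\kappa^2,\qquad\kappa\gamma/n\le r_j\le6\gamma.\tag{2}$$
Define
$$x_j=\langle X,s_j\rangle,\qquad z_j=\langle X,a_j\rangle,\qquad y_j=x_j-z_j.$$
We write $x,y,z$ for these variables when $j$ is uniform on $\{1,\dots,N\}$ and independent of everything else.

The key lemma says that a function of $y$ which is flat where $y$ falls cannot correlate with $z$. By a trigonometric polynomial we mean a real-valued finite sum $\sum_\omega c_\omega e^{i\omega u}$ with real frequencies.

**Lemma 5.** *Let $H$ be a finite set of trigonometric polynomials, $0<\kappa\le1/8$ and $\eta>0$. If $\gamma\le\gamma_0(\alpha,H,\kappa,\eta)$, then for every $\gamma$-system and every random element $h$ of $H$, which may depend on $X$,*
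$$|\mathbb E\,h(y)z|\le3\alpha\|h'(y)\|_{L_2}+\eta .$$

*Proof.* Let $\Lambda=\max_{h\in H}\|h\|_\infty$, and fix $\sigma>0$ with $3\alpha\sigma(\Lambda+1)\le\eta$. In this proof, $K$ denotes constants depending only on $\sigma$ and $H$. Sums over $r$ run over the distinct values of the $r_j$, and $I_r=\{j:r_j=r\}$.

*The observations.* Let $G$ be a standard Gaussian vector independent of $(X,h)$. With $U_r=A/r$, put
$$Y_r=\sigma U_r(I+U_r)^{-3/4}X+G,\qquad\widehat X_r=\mathbb E(X\mid Y_r,h).$$
If $u$ runs over a geometric progression of ratio $2$, then $\sum u(1+u)^{-3/2}\le\sum\min(u,u^{-1/2})\le6$. Applying this to each eigenvalue of $A$ gives
$$\sum_r r\operatorname{tr}\big(U_r^2(I+U_r)^{-3/2}\big)\le6\operatorname{tr}A\le12 .$$
Also $\sum_r r\le12\gamma$ by (2). For small $\gamma$, Lemma 3 therefore yields
$$\sum_r r\,\mathbb E\|\widehat X_r\|^2\le\alpha^2\big(6\sigma^2+12\gamma\log(2|H|)\big)\le9\alpha^2\sigma^2.\tag{3}$$

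*The estimators.* For $j\in I_r$ let $b_j=\sigma^{-1}(I+U_r)^{-1/4}s_j$ and $\xi_j=\langle G,b_j\rangle$. Then $\|b_j\|\le1/\sigma$. Because $U_r(I+U_r)^{-1}=I-Q_r$, we have $\langle Y_r,b_j\rangle=y_j+\xi_j$. Write $h(u)=\sum_\omega c_\omega e^{i\omega u}$, and define
$$h_j(u)=\sum_\omega c_\omega e^{\omega^2\|b_j\|^2/2}e^{i\omega u},\qquad v_r=\frac1N\sum_{j\in I_r}h_j(y_j+\xi_j)\,a_j .$$
The vector $v_r$ is a function of $(Y_r,h)$, and the average of $h_j(y_j+\xi_j)$ over $G$ equals $h(y_j)$. By (3) and the Cauchy–Schwarz inequality,
$$|\mathbb E\,h(y)z|=\Big|\sum_r\mathbb E\langle X,v_r\rangle\Big|=\Big|\sum_r\mathbb E\langle\widehat X_r,v_r\rangle\Big|\le3\alpha\sigma\|v\|_*,\tag{4}$$
where $\|v\|_*^2=\sum_r r^{-1}\mathbb E\|v_r\|^2$. To estimate this norm, expand
$$h_j(y_j+\xi_j)=h(y_j)+h'(y_j)\xi_j+\sum_\omega c_\omega e^{i\omega y_j}R_{j,\omega},\tag{5}$$
where $R_{j,\omega}=\exp(i\omega\xi_j+\omega^2\|b_j\|^2/2)-1-i\omega\xi_j$.

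*The first two terms.* We have $N^{-1}\sum_{j\in I_r}a_j\otimes a_j\le Q_rAQ_r\le rI$. Hence, for any scalars $u_j$,
$$\Big\|\frac1N\sum_{j\in I_r}u_ja_j\Big\|^2\le\frac rN\sum_{j\in I_r}|u_j|^2 .$$
So the first two terms of (5) contribute at most $\Lambda+\sigma^{-1}\|h'(y)\|_{L_2}$ to $\|v\|_*$.

*The remainder.* A direct Gaussian computation gives
$$0\le\mathbb E\,R_{j,\omega}\overline{R_{l,\omega}}=e^{\omega^2\langle b_j,b_l\rangle}-1-\omega^2\langle b_j,b_l\rangle\le K\langle b_j,b_l\rangle^2 .$$
In addition, for $j\in I_r$,
$$\frac1N\sum_{l\in I_r}\langle b_j,b_l\rangle^2\le\sigma^{-4}\big\langle A(I+U_r)^{-1}s_j,s_j\big\rangle\le\sigma^{-4}r .$$
Since $\|Q_r\|\le1$, replacing $a_j$ by $s_j$ in a sum over $I_r$ can only increase its norm. Conditioning on $(X,h)$ and separating the diagonal terms, we obtain for each $\omega$
$$\mathbb E\Big\|\frac1N\sum_{j\in I_r}c_\omega e^{i\omega y_j}R_{j,\omega}a_j\Big\|^2\le\frac K{N^2}\sum_{j,l\in I_r}|\langle s_j,s_l\rangle|\langle b_j,b_l\rangle^2\le K\frac{|I_r|}N\Big(\frac1N+\gamma r\Big).$$
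By (2), $1/N\le\gamma^2/n\le\gamma r/\kappa$. Only finitely many frequencies occur in $H$, so the remainder contributes at most $K\sqrt{\gamma/\kappa}$ to $\|v\|_*$.

For small $\gamma$ we conclude that $\|v\|_*\le\Lambda+1+\sigma^{-1}\|h'(y)\|_{L_2}$, and (4) completes the proof. ∎

By a *random $q$-point set* we mean a set $B=\{\beta_1,\dots,\beta_q\}$, where the $\beta_i$ are real random variables, not necessarily distinct, which may depend on $X$ in any way.

**Lemma 6.** *There is $\gamma=\gamma(\alpha,q)\in(0,1)$ such that every $\gamma$-system and every random $q$-point set $B$ satisfy $\mathbb P(\operatorname{dist}(x,B)>\gamma)>\gamma$.*

*Proof.* Let $J$ be a large integer, and put $M=J^{3/5}$ and $\eta=e^{-M^2}$. Suppose that the conclusion fails for some $\gamma\le\eta$. We shall apply Lemma 5 to a function which rounds $y$ to $B$.

Round the points of $B\cap[-M,M]$ towards zero to multiples of $\eta$, and add the point $0$. The resulting set $B'$ has at most $q+1$ points and ranges over a finite family depending only on $J$ and $q$. Furthermore,
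$$\mathbb P(\operatorname{dist}(x,B')>2\eta)\le\eta+\mathbb P(|x|>M-1)\le Ce^{-cM^2}.\tag{6}$$

*Choice of $\kappa$.* For $\kappa\in\{2^{-3},\dots,2^{-J-2}\}$, let $D_\kappa$ be the total length of those gaps between consecutive points of $B'$ which do not exceed $3M\kappa$. Each gap contributes at most $6M$ to $\sum_\kappa D_\kappa/\kappa$. Hence $\sum_\kappa(D_\kappa/\kappa)^{3/2}\le(6qM)^{3/2}$. Taking expectations, we find a deterministic $\kappa$ in this range with
$$\|D_\kappa\|_{L_{3/2}}\le6qMJ^{-2/3}\kappa=6qJ^{-1/15}\kappa.\tag{7}$$
We use this $\kappa$ to define $y$ and $z$.

*Choice of $h$.* Cut $B'$ into clusters at the gaps longer than $3M\kappa$. The $M\kappa$-neighbourhoods of the convex hulls of the clusters lie in $[-2M,2M]$ and are more than $M\kappa$ apart. So there is a smooth $6M$-periodic function $g$, with $|g|\le M$ and $|g'|\le4/\kappa$, which on each neighbourhood equals the least point of the corresponding cluster.

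Let $h$ be a Fejér mean of $g$ with $\|h-g\|_\infty\le\eta$ and $\|h'-g'\|_\infty\le\eta$. Making one such choice for every possible pair $(B',\kappa)$ produces a finite set $H$ depending only on $J$ and $q$.

*The contradiction.* Let $\Omega$ be the event that $\operatorname{dist}(x,B')\le2\eta$ and $|z|\le M\kappa/2$. By (2) and (6), $\mathbb P(\Omega^c)\le Ce^{-cM^2}$. For large $J$ we have $2\eta\le M\kappa/2$. Thus, on $\Omega$, the point of $B'$ nearest to $x$ is within $M\kappa$ of $y$, and
$$|h'(y)|\le\eta,\qquad|x-h(y)|\le D_\kappa+3\eta .$$
Off $\Omega$ we use $|h'|\le5/\kappa$ and $|h|\le M+1$.

Since $M^2=J^{6/5}$ and $\kappa\ge2^{-J-2}$, the quantity $Me^{-cM^2}$ is smaller than any fixed power of $\kappa$ for large $J$. As $J\to\infty$, we therefore have
$$\|h'(y)\|_{L_2}\le\eta+C\kappa^{-1}e^{-cM^2}=o(\kappa^2).$$
Similarly, by Hölder's inequality, (7) and the bound $\|z\|_{L_3}\le C\kappa$,
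$$\mathbb E|(x-h(y))z|\le\big(\|D_\kappa\|_{L_{3/2}}+3\eta\big)\|z\|_{L_3}+CMe^{-cM^2}=o(\kappa^2).$$
The rates depend only on $\alpha$ and $q$.

Take $\gamma\le\eta$ so small that Lemma 5 applies to $H$, $\eta$ and each of the $J$ possible values of $\kappa$. By isotropy and (2),
$$\kappa^2\le\mathbb E\,xz\le\mathbb E|(x-h(y))z|+3\alpha\|h'(y)\|_{L_2}+\eta=o(\kappa^2).$$
This is impossible when $J=J(\alpha,q)$ is large enough. ∎

A large separated set always contains a translate of a $\gamma$-system. The proof is a familiar decrement argument.

**Lemma 7.** *Let $0<\gamma<1$ and $N=\lceil n/\gamma^2\rceil$. Suppose that a set $V$ in a ball of radius $1$ has at least $(4N)^{2+1/\gamma^2}$ points, at mutual distances greater than $1/2$. Then $V-a$ contains a $\gamma$-system for some $a\in\mathbb R^n$.*

*Proof.* Let $V$ lie in the ball with centre $a$ and radius $R\le1$. Suppose that, for some unit vector $u$, at least $|V|/(4N)$ points of $V$ satisfy $\langle t-a,u\rangle>\gamma$. Replace $V$ by these points and $a$ by $a+\gamma u$. Then $R^2$ can be replaced by $R^2-\gamma^2$, so this step can be made at most $1/\gamma^2$ times.

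When the process stops, $|V|\ge(4N)^2$. For every $s$ with $\|s\|\le1$, fewer than $|V|/(2N)$ points of $V$ then satisfy $|\langle t-a,s\rangle|>\gamma$. At most one point of $V$ is within $1/4$ of $a$. We can now choose $s_1,\dots,s_N\in V-a$ greedily, since at each stage at most $|V|/2+N+1<|V|$ points are excluded. ∎

We can now state the structural result.

**Theorem 8.** *For every $\alpha$ and $q$ there are $c_0\in(0,1)$ and $C_0>0$ for which the following holds. Let $B$ be a random $q$-point set and $\delta>0$. Then every $\delta$-separated subset of*
$$\Phi=\big\{t\in\mathbb R^n:\ \mathbb P\big(\operatorname{dist}(\langle X,t\rangle,B)>c_0\delta\big)\le c_0\big\}$$
*has at most $n^{C_0}$ points.*

*Proof.* Let $\gamma$ be given by Lemma 6, and require $c_0\le\gamma/2$. Consider the radii $R=2^i\delta$ with integer $i\ge-1$. They satisfy $c_0\delta\le\gamma R$.

We claim that the intersection of $\Phi$ with any ball of radius $R$ can be covered by $n^C$ balls of radius $R/2$. Otherwise Lemma 7, after rescaling, provides points $t_j\in\Phi$ and a vector $a$ such that the $s_j=(t_j-a)/R$ form a $\gamma$-system. This system and the random set $(B-\langle X,a\rangle)/R$ contradict Lemma 6.

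Call $R$ *active* if there are $t,t'\in\Phi$ with $R/2<\|t-t'\|\le2R$. When $R$ is not active, a single ball of radius $R/2$ suffices in the claim. It remains to bound the number of active radii.

For $t,t'$ as above, the Paley–Zygmund inequality and the $\psi_2$ condition give $p=p(\alpha)>0$ and $K=K(\alpha)$ such that
$$\mathbb P\big(R/4\le|\langle X,t-t'\rangle|\le KR\big)\ge3p .$$
Require also $c_0\le\min(p,1/32)$, so that $2c_0\delta\le R/8$. Then, with probability at least $p$, the set $B$ contains two points whose distance lies in $[R/8,(K+1)R]$. A given pair of points has this property for at most $C$ of our radii. Taking expectations, we see that at most $Cq^2/p$ radii are active.

Any finite subset of $\Phi$ lies in a ball of some radius $2^i\delta$. Halving the radius repeatedly, we cover it by $n^{C_0}$ balls of radius $\delta/4$. Each of these balls contains at most one point of a $\delta$-separated set. ∎

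**Remark 1.** Take $B=\{\pm\langle X,v\rangle\}$ and let $\delta\to0$. It follows that at most $n^{C_0}$ vectors $t$ satisfy $|\langle X,t\rangle|=|\langle X,v\rangle|$ almost surely.

The lower bound follows from Theorem 8 by means of the standard exponential weights potential.

**Theorem 9.** *For every $\alpha$ there are $c,C>0$ for which the following holds. Let $\mu$ be an isotropic $\psi_2$ measure with constant $\alpha$ on $\mathbb R^n$, and let $0<\delta\le1$. Suppose that $T\subset S^{n-1}$ contains a $\delta$-separated set of cardinality at least $e^m$, where $m\ge C\log n$. Let $k\ge1$ and $w=\min(1,\sqrt{m/k})$. Then, with probability at least $1-C\exp(-c\delta^4\min(m,k))$,*
$$\sup_{t\in T}\frac{\|\Gamma t\|^2}k\ge1+c\delta^2w\qquad\text{and}\qquad\inf_{t\in T}\frac{\|\Gamma t\|^2}k\le1-c\delta^2w .$$

*Proof.* We may assume that $T$ itself is $\delta$-separated. Take $c_0,C_0$ from Theorem 8 with $q=2$, put $L=n^{C_0}$, and choose $C$ so that $m\ge2\log(2L)$. Fix a sign, and set
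$$f_t(X)=\pm(\langle X,t\rangle^2-1),\qquad S_i(t)=\sum_{l\le i}f_t(X_l),\qquad\lambda=w/\delta^2 .$$
It suffices to show that $\max_tS_k(t)\ge c\delta^2wk$ with the stated probability.

*One step.* For a probability $\pi$ on $T$, let
$$f_\pi=\sum_t\pi(t)f_t,\qquad\Delta_\pi=\log\sum_t\pi(t)e^{\lambda(f_t-f_\pi)} .$$
Jensen's inequality gives $\Delta_\pi\ge0$. We claim that, with $c_1=c_0^5/24$,
$$\max_t\pi(t)\le\frac1{2L}\quad\Longrightarrow\quad\mathbb P\big(\Delta_\pi(X)\ge c_1w^2\big)\ge c_1.\tag{8}$$

Let $F=(\sum_t\pi(t)\langle X,t\rangle^2)^{1/2}$ and $B=\{-F,F\}$. Then
$$|f_t-f_\pi|=|\langle X,t\rangle^2-F^2|\ge\operatorname{dist}(\langle X,t\rangle,B)^2 .$$
By Theorem 8, at most $L$ points of $T$ lie in $\Phi$, so their $\pi$-mass is at most $1/2$. Hence the random variable $\pi\{t:|f_t-f_\pi|\ge c_0^2\delta^2\}$ has mean at least $c_0/2$. It is therefore at least $c_0/4$ with probability at least $c_0/4$. On that event, the inequality $e^u\ge1+u+\frac13\min(u^2,1)$ gives $e^{\Delta_\pi}\ge1+c_0^5w^2/12$. This proves (8).

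*Iteration.* Let $Z_i=\sum_te^{\lambda S_i(t)}$ and $\pi_i(t)=e^{\lambda S_i(t)}/Z_i$. Then $Z_0=|T|$ and
$$\log Z_i-\log Z_{i-1}=\lambda f_{\pi_{i-1}}(X_i)+\Delta_{\pi_{i-1}}(X_i).$$
Let $\tau$ be the first $i<k$ with $\max_t\pi_i(t)>1/(2L)$, and let $\tau=k$ if there is none. Let $t^*$ be the first maximizer of $\pi_\tau$ in a fixed ordering of $T$. Since $\lambda S_\tau(t^*)=\log Z_\tau+\log\pi_\tau(t^*)$, we get
$$\lambda S_k(t^*)=\log\big(|T|\pi_\tau(t^*)\big)+\sum_{i\le\tau}\Delta_{\pi_{i-1}}(X_i)+\lambda W,\tag{9}$$
where
$$W=\sum_{i\le\tau}f_{\pi_{i-1}}(X_i)+\sum_{\tau<i\le k}f_{t^*}(X_i).$$

The first two terms on the right of (9) are nonnegative. If $\tau<k$, the first is at least $m/2\ge w^2k/2$. To cover the case $\tau=k$, consider the events
$$\{i>\tau\}\cup\{\Delta_{\pi_{i-1}}(X_i)\ge c_1w^2\},\qquad1\le i\le k .$$
By (8), each has conditional probability at least $c_1$ given $X_1,\dots,X_{i-1}$. By Azuma's inequality, at least $c_1k/2$ of them occur, except with probability $e^{-ck}$. Outside this exceptional event, the first two terms in (9) add up to at least $c_1^2w^2k/2$, whatever the value of $\tau$.

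Finally, $W$ is a sum of $k$ martingale differences, because every $f_t(X)$ has mean zero by isotropy. Their conditional $\psi_1$ norms are at most $C$. The martingale form of Bernstein's inequality gives $\mathbb P(W<-uk)\le e^{-cu^2k}$ for $0<u\le1$. Take $u=c_1^2\delta^2w/4$. Then (9) yields
$$S_k(t^*)\ge c_1^2\delta^2wk/4,$$
except with probability $e^{-ck}+e^{-c\delta^4w^2k}$. As $w^2k=\min(m,k)$, the proof is complete. ∎

Taking $\delta=1/2$ and rescaling gives a converse in the setting of [11, Theorem 7].

**Corollary 10.** *Let $T\subset\mathbb R^n$, $\rho>0$ and $0<\varepsilon\le c$. Suppose that $T\cap\rho S^{n-1}$ contains a $\rho/2$-separated set of cardinality at least $e^m$, where $m\ge C\log n$. If $k\le c\varepsilon^{-2}m$, then with probability at least $1-C\exp(-c\min(m,k))$ each of the two inequalities in (1) fails somewhere on $T\cap\rho S^{n-1}$.*

Thus the number of measurements in Theorem 2 is of the right order, for each measure in the class, whenever $m\ge C\log n$ is comparable to $\ell_*(T\cap\rho S^{n-1})^2/\rho^2$. This covers every $1/2$-separated subset of the sphere with at least $n^C$ points, since $\ell_*(T)^2\le2\log(2|T|)$ for finite $T\subset S^{n-1}$.

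The next two examples show that the restrictions in Theorem 9 are needed.

**Example 11** (the polynomial threshold). Divide the coordinates into $d$ blocks of size $n/d$. Let $X$ be $\sqrt d$ times a uniform $\pm1$ vector on one uniformly chosen block, and zero elsewhere. It is isotropic and $\psi_2$ with constant $2\sqrt d$.

Let $T$ consist of the vectors having exactly one nonzero coordinate in each block, equal to $\pm d^{-1/2}$. Then $|\langle X,t\rangle|=1$ on $T$, so $\|\Gamma t\|^2=k$ identically. Two points of $T$ that differ in at least $d/2$ blocks are at distance at least $1$. A greedy selection therefore gives a $1$-separated subset of cardinality at least
$$\frac{(2n/d)^d}{2^d(2n/d)^{d/2}}=\Big(\frac n{2d}\Big)^{d/2}.$$
So the condition $m\ge C\log n$ cannot be removed, and $C$ must grow at least like $\alpha^2$. We do not determine the optimal dependence of the constants on $\alpha$.

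**Example 12** (the factor $\delta^2$). Let $X$ equal each of $\pm\sqrt2e_1$ with probability $1/4$. With probability $1/2$, let it be $\sqrt2$ times a standard Gaussian vector in $e_1^\perp$. This vector is isotropic and $\psi_2$ with constant $3$. For large $n$ and $n^{-1/4}\le\delta\le1$, let
$$T=\big\{\sqrt{1-\delta^2}\,e_1+\delta u:\ u\in S^{n-1}\cap e_1^\perp\big\}.$$
This set contains a $\delta$-separated subset of cardinality $e^{cn}$, and $\ell_*(T)\ge c\delta\sqrt n$.

Since $\langle X,e_1\rangle\langle X,u\rangle=0$, we have $\|\Gamma t\|^2=(1-\delta^2)\|\Gamma e_1\|^2+\delta^2\|\Gamma u\|^2$. For $k\ge n$, the covariance estimate $\mathbb E\|\Gamma^*\Gamma/k-I\|\le C\sqrt{n/k}$ of [12] gives
$$\mathbb E\sup_{t\in T}\Big|\frac{\|\Gamma t\|^2}k-1\Big|\le\frac{1+C\delta^2\sqrt n}{\sqrt k}\le C\delta^2\sqrt{\frac nk}\le C\delta\,\frac{\ell_*(T)}{\sqrt k}.$$
Hence the deviation $\delta^2w$ in Theorem 9 is of the optimal order. The example also shows that $\ell_*(T)/\sqrt k$ is not a lower bound for arbitrary sets. When the mean width comes from small scales, an adapted measure can improve on Theorem 2 by a factor of order $n^{1/4}$.
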